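# Escaping Bad Local Minima of Over-Parameterized Neural Networks Is Undecidable for Staircase Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Ding and Sun proved that a network whose last hidden layer has at least as many neurons as the number $N$ of samples has no setwise strict bad local minimum, for any continuous activation. We show that this theorem gives no way to tell whether a bad local minimum can be escaped. For a monotone piecewise linear "staircase" activation, we construct one dataset and one over-parameterized two-hidden-layer network for which it is undecidable whether a given bad local minimum has a non-increasing path to a global minimum. When such a path exists, the size of the weights it must visit has no computable bound. The construction works for a class of smooth monotone activations that uniformly approximate ReLU, softplus and sigmoid. We also locate the first-layer width at which the phenomenon ends. With a smooth activation tailored to the instance, it persists up to width $N/2-O(1)$. From width $\lfloor N/2\rfloor$ on, no continuous non-polynomial activation produces a bad local valley in these networks, and this threshold is exact.

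## 1 Introduction

Width is a common explanation for the success of local search in training neural networks. One of the most general results behind this explanation is due to Li, Ding and Sun [1]. If the last hidden layer has at least $N$ neurons, then for every continuous activation the loss is *weakly global*: no compact set of sub-optimal points lies strictly below all the points around it. Bad local minima may remain, but they lie on plateaus.

For an optimizer, what matters is whether such a plateau has an exit. Does it always have one? If not, can we recognize the plateaus that do, and can we bound the distance to the exit? Under the assumptions of [1], the answer to all three questions is no.

### 1.1 Main Contributions

We study fully connected networks with biases and two hidden layers, of widths $d_1$ and $d_2\ge N$.

Our main result is that a single loss surface of this kind can encode the halting problem (Theorem 1). The activation is any *staircase*, such as a continuous version of the quantized ReLU, and the loss is quadratic. There are bad local minima $W^{(0)},W^{(1)},\dots$ whose first layers differ in one weight. If a fixed counter machine halts on its $k$-th input, then $W^{(k)}$ has a non-increasing path to zero loss. Otherwise it is enclosed by a barrier of prescribed height. Increasing $d_2$ does not help.

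We then ask how wide the first layer must be to remove the obstruction. For suitable smooth activations and scalar inputs, undecidability persists up to $d_1=N/2-O(1)$ (Theorem 2). At $d_1=\lfloor N/2\rfloor$, bad local valleys disappear for all continuous non-polynomial activations, and one neuron fewer does not suffice (Theorem 3). In the worst case, therefore, a constant number of neurons separates an undecidable question from one whose answer is always the same.

These are worst-case results on constructed data. They do not apply to ReLU itself, whose quadratic loss is semi-algebraic, so that connectivity of its sublevel sets is decidable.

### 1.2 Related Works and Discussions

Venturi, Bandeira and Bruna [3] excluded spurious valleys for one hidden layer of width $N$ and any continuous activation. Two hidden layers is thus the smallest depth at which our examples can exist. For deep networks, Nguyen, Mukkamala and Hein [4] excluded bad local valleys for a class of architectures with strictly increasing analytic activations. Nguyen [5] did so with one wide layer for a class of strictly monotone activations, and for ReLU when all hidden layers have width at least $N$.

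The journal version [2] of [1] notes that having no bad basins is weaker than having no spurious valleys. The survey [7] asks whether the two kinds of theorem have a common generalization. Theorem 1 rules out the natural candidate, namely no bad valleys for all continuous activations, even if the activation is also smooth and non-decreasing.

Hardness results for neural networks mostly concern finding a global minimum. Training is NP-complete [8] or $\exists\mathbb R$-complete [9] in various settings, and it is undecidable with sinusoidal activations [10]. In our examples a global minimum can be found by solving a linear system, and the difficulty lies entirely in the geometry of the loss. We know of no earlier undecidability result for descent paths on an over-parameterized loss surface.

We borrow several ideas. Encoding computation in the connectivity of a feasible set is familiar from motion planning [11] and satisfiability [12], where it gives PSPACE-hardness. We use Minsky's counter machines [13], together with Post's observation [14] that allowing a deterministic machine to run backwards does not change which inputs can reach a halting state. Lemma 3 is the neuron-replacement argument of [3, 5, 6].

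### 1.3 Paper Organization

Section 2 fixes the notation, Section 3 states the results, and Section 4 proves the theorems. Section 5 concludes. The lemmas and the proposition are proved in the Appendix.

## 2 Preliminaries

We use the model (1)–(2) of [1] with two hidden layers. The output on an input $x\in\mathbb R^{d_0}$ is

$$W_3\,\sigma\big(W_2\,t(x)+b_2\big),\qquad t(x)=\sigma(W_1x+b_1)\in\mathbb R^{d_1}.$$

We call $V=(W_1,b_1)$ the *first layer*, $(W_2,b_2,W_3)$ the *head*, and $t(x)$ the *feature* of $x$. The pre-activation of the $j$-th first-layer neuron is denoted by $h_j(x)$, and $W$ collects all the parameters. The empirical loss is $E(W)=l(Y,\hat Y)$, where $Y$ and $\hat Y$ hold the $N$ labels and outputs.

All our examples have scalar outputs and the quadratic loss $\|Y-\hat Y\|^2$. In that case,

$$\text{if two samples with labels }y,y'\text{ have the same feature, then }E(W)\ge (y-y')^2/2. \tag{1}$$

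Let $\mathbb N=\{0,1,2,\dots\}$. A *two-counter machine* has two counters with values in $\mathbb N$ and finitely many states. Each non-halting state carries one of two instructions:

- increment a specified counter and go to a specified state;
- if a specified counter is zero go to one state, and otherwise decrement it and go to another.

Minsky [13] proved that for every recursively enumerable set $S$, some such machine halts from the counters $(2^s,0)$ exactly when $s\in S$. Take $S$ undecidable, and prepend a routine that divides the first counter by three. This gives a machine $\mathcal M$, fixed from now on, for which

$$\mathcal H=\{k\in\mathbb N:\ \mathcal M\text{ halts from the counters }(3k,0)\}$$

is undecidable.

For $k\in\mathcal H$, let $\mu(k)$ be the largest counter value in the run. For every computable $f$, we have $\mu(k)>f(k)$ for infinitely many $k\in\mathcal H$. Otherwise, after changing finitely many values of $f$, we could decide $\mathcal H$ by running $\mathcal M$ until it halts, repeats a configuration, or exceeds $f(k)$.

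## 3 Main Results

### 3.1 Assumptions

The first assumption is that of [1].

**Assumption 1**

- **A1** Some input coordinate takes $N$ distinct values on the samples.
- **A2** The loss $l(Y,\cdot)$ is convex and continuous.
- **A3** $d_2\ge N$.
- **A4** The activation $\sigma$ is continuous.

**Assumption 2 (Staircase activations)** *The function $\sigma$ is continuous. For some $\kappa\in\mathbb R$ and $\lambda>0$, the function $z\mapsto\sigma(\kappa+\lambda z)$ is constant on $(-\infty,0]$, strictly increasing on $[2m,2m+1]$, and constant on $[2m+1,2m+2]$, for all $m\in\mathbb N$.*

The simplest example is

$$\sigma_0(z)=\sum_{m\ge0}\big(\mathrm{ReLU}(z-2m)-\mathrm{ReLU}(z-2m-1)\big).$$

Every non-decreasing, uniformly continuous $g$ that is bounded below is a uniform limit of $C^\infty$ staircases. To see this, take $\kappa$ very negative and $\lambda,\delta>0$ small. Give the flat piece ending at $\kappa+2m\lambda$ the height $g(\kappa+2m\lambda)+\delta(1-2^{-m})$, and join consecutive pieces smoothly. This applies to ReLU, softplus, sigmoid, tanh and ELU.

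### 3.2 Main Theorem

**Definition 1 (Bad local valley [4, 5])** *A bad local valley is a connected component of a set $\{W:E(W)<c\}$ on which the infimum of $E$ exceeds its global infimum.*

**Definition 2 (Halting landscape)** *Let $B>2$. The loss $E$ is a halting landscape with barrier $B$ along the first layers $V^{(0)},V^{(1)},\dots$ if $\min E=0$, each $V^{(k)}$ admits a head of loss $2$, and the following hold for any points $W^{(k)}$ with first layer $V^{(k)}$ and loss $2$.*

1. *Each $W^{(k)}$ is a local minimum.*
2. *If $k\in\mathcal H$, a path of non-increasing loss leads from $W^{(k)}$ to a global minimum.*
3. *If $k\notin\mathcal H$, every path from $W^{(k)}$ to a point of lower loss passes through a point of loss greater than $B$.*
4. *For every computable $f$, there are infinitely many $k\in\mathcal H$ such that every path in $\{E\le B\}$ from $W^{(k)}$ to a point of lower loss reaches a first-layer weight of magnitude greater than $f(k)$.*

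**Theorem 1** *There exist $d_0,d_1,N$ and rational inputs satisfying A1 with the following property. For every $B>2$ there are integer labels such that, for every staircase activation and every $d_2\ge N$, the quadratic loss is a halting landscape with barrier $B$ along first layers $V^{(k)}=V^{(0)}+k\Delta$, where $\Delta$ has one non-zero entry. For $\sigma_0$, rational points $W^{(k)}$ can be computed from $k$.*

**Corollary 1 (Undecidability of escape)** *For one fixed network with activation $\sigma_0$ and one fixed dataset, which together satisfy Assumption 1, no algorithm decides whether a given rational bad local minimum has a non-increasing path to a global minimum. No algorithm decides whether it lies in a bad local valley.*

Indeed, $W^{(k)}$ has such a path exactly when $k\in\mathcal H$, and lies in a bad local valley exactly when $k\notin\mathcal H$.

There is no conflict with the main theorem of [1]. That theorem concerns compact sets, and our valleys are unbounded. However, the concluding remark of [1] that bad local minima cannot lie in bad local valleys fails if valleys are understood as in Definition 1.

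### 3.3 The Critical Width of the First Layer

**Theorem 2** *There is an absolute constant $C$ such that, whenever $C\le d_1\le N/2-C$, there exist $N$ distinct scalar inputs and a computable non-polynomial $C^\infty$ activation with the following property. For every $B>2$ there are labels such that, for every $d_2\ge N$, the quadratic loss is a halting landscape with barrier $B$. The points $W^{(k)}$ can be computed from $k$ to any precision.*

The activation in Theorem 2 is not monotone, and it depends on $N$ and $d_1$. The next result shows that the width in Theorem 2 is optimal up to the additive constant.

**Theorem 3** *Suppose that Assumption 1 holds and $\sigma$ is not a polynomial. If $d_1\ge\lfloor N/2\rfloor$, then $E$ has no bad local valley. Conversely, if $1\le d_1<\lfloor N/2\rfloor$, there are data with distinct scalar inputs and a non-polynomial $C^\infty$ activation whose quadratic loss has a bad local valley for every $d_2\ge N$.*

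## 4 Proof of Theorem 1

A wide head can fit any labels on distinct features, but it cannot separate two samples that the first layer has merged. By (1), a pair of samples with very different labels therefore imposes a disjunction: some first-layer neuron must distinguish them. We use such disjunctions to leave each neuron with essentially one free weight, and to force these weights to simulate $\mathcal M$.

**Step 1: Express halting as reachability in a system of clauses.**

For $r\in\{-1,0,1,2\}$, let $P_r=\{r,r+1\}+3\mathbb N$. A *literal* on an integer variable $a_j$ is a condition $[a_j\le0]$ or $[a_j\in P_r]$. A *clause* is a disjunction of literals on distinct variables. A *solution* of a set of clauses is an integer vector satisfying all of them. A *walk* is a finite sequence of solutions in which each step changes one coordinate by $\pm1$.

**Lemma 1** *There is a finite set $\Phi$ of clauses on variables $a_1,\dots,a_n$ with the properties below. We call $a_1,a_2$ counters and the other variables switches. One switch is denoted by $a_*$.*

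*(a) Each clause has at most one literal on a counter. Literals on switches use only $\le0$, $P_0$ and $P_1$. Each switch has the unit clause $[a_j\in P_0]$. All solutions are non-negative.*

*(b) There are solutions $a^{(k)}=a^{(0)}+(3k,0,\dots,0)$, where $a^{(0)}\in\{0,1\}^n$ and $a^{(0)}_*=0$.*

*(c) If $k\in\mathcal H$, there is a walk from $a^{(k)}$ whose switches stay in $\{0,1\}$ and in which $a_*$ first becomes $1$ at the last step.*

*(d) If a walk from $a^{(k)}$ reaches $a_*\ge1$, then $k\in\mathcal H$ and some counter takes the value $\mu(k)$ along the walk.*

**Step 2: Pass from integer variables to real weights.**

Let $\mathcal R=\bigcup_{m\in\mathbb N}(2m,2m+1)$ be the set on which $\sigma_0$ rises. To each literal $\ell$ we assign an affine function:

$$\varphi_\ell(s)=\tfrac16-\tfrac23s\ \text{ for }[a_j\le0],\qquad \varphi_\ell(s)=\tfrac16+\tfrac23(s-r)\ \text{ for }[a_j\in P_r].$$

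**Lemma 2** *(a) If $\operatorname{dist}(\varphi_\ell(s),\mathcal R)<1/18$, then every integer within distance $2/3$ of $s$ satisfies $\ell$.*

*(b) Let $\theta$ lie on the segment between two solutions that are equal or one step apart. Then every clause has a literal $\ell$, on a variable $a_j$, that holds at both ends and satisfies $\varphi_\ell(\theta_j)\in[\frac16,\frac56]+2\mathbb N$.*

For $\theta\in\mathbb R^n$, put $Z(\theta)=\{a\in\mathbb Z^n:\|a-\theta\|_\infty\le2/3\}$.

**Proposition 1** *Let $B>2$, let $\mathcal C$ be a closed set of first layers, and let $\theta:\mathcal C\to\mathbb R^n$ be continuous. Suppose that every $W$ with first layer $V\in\mathcal C$ and $E(W)\le B$ satisfies:*

- ***P1** $V$ is an interior point of $\mathcal C$;*
- ***P2** every point of $Z(\theta(V))$ is a solution of $\Phi$;*
- ***P3** if $E(W)<2$, every point of $Z(\theta(V))$ has $a_*\ge1$.*

*Let $W^{(k)}$ have loss $2$ and a first layer $V\in\mathcal C$ with $\theta(V)=a^{(k)}$. Then $W^{(k)}$ is a local minimum. If a path in $\{E\le B\}$ leads from it to a lower loss, then $k\in\mathcal H$, and $\max\{\theta_1,\theta_2\}\ge\mu(k)-1$ somewhere on the path.*

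**Step 3: Move the head while the first layer is fixed.**

Call an output matrix *admissible* for a first layer if samples with equal features receive equal outputs.

**Lemma 3** *Let $\sigma$ be continuous and not a polynomial. Fix a first layer that produces $m\le d_2$ distinct features.*

*(a) From any head, and for any admissible $\hat Y$, there is a path of heads along which the output first stays constant and then moves linearly to $\hat Y$.*

*(b) If $m<d_2$, any two heads with the same output are joined by a path of constant output.*

**Proof of Theorem 1.** An affine change of the hidden weights and biases lets us assume $\kappa=0$ and $\lambda=1$. Fix a positive integer $M$ with $M^2/2>B$.

*The network.* Take $d_1=n+2$. Neuron $j\le n$ represents $a_j$, and neurons $n+1,n+2$ are *tag neurons*. Inputs have the form $x=(\alpha,\beta)\in\mathbb R^{n+2}\times\mathbb R^n$. For $j\le n$, let $\theta_j$ be the weight of neuron $j$ on the coordinate $\beta_j$. Write

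$$h_j(x)=\alpha_j+\theta_j\beta_j+e_j(x),$$

omitting the middle term for tag neurons. The error $e_j$ is affine in $x$ and does not depend on $\beta_j$. Let $V(\theta)$ be the first layer with all errors zero, and set $V^{(k)}=V(a^{(k)})$.

*The data.* The samples come in groups numbered $g=1,\dots,G$. Unspecified coordinates are $\alpha_j=-2$ and $\beta_j=0$. Each group is *tagged* in one coordinate $i\in\{n+1,n+2\}$, which means that all its samples have $\alpha_i=2g+\frac32$. There are three kinds of group.

- **Rulers.** A ruler for neuron $j$ consists of five samples that differ only in $\alpha_j$:

  | $\alpha_j$ | $-\frac12$ | $\varepsilon$ | $1-\varepsilon$ | $\frac32$ | $2+\varepsilon$ |
  |---|---|---|---|---|---|
  | label | $0$ | $M$ | $M$ | $0$ | $M$ |

  We include two rulers, with different group numbers, for every $j\le n+2$, every tag coordinate other than $j$, and every choice of $(\alpha_i,\beta_i)\in\{(-2,0),(-3,0),(-2,-1)\}$ for the indices $i\le n$, $i\ne j$.

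- **Clause pairs.** Each clause has two samples $x^+,x^-$ with labels $M,0$, tagged in coordinate $n+1$. For each of its literals $\ell$, on a variable $a_j$, the coordinates of $x^\pm$ are defined by the identity $\alpha_j+s\beta_j=\varphi_\ell(s)\pm\frac1{50}$ in $s$.

- **The exit pair.** Group $G$ is built like a clause pair for the single literal $[a_*\in P_1]$, but its labels are $1,-1$.

It remains to choose $\varepsilon\in(0,\frac1{10})$. Consider the samples with $\alpha_j\in\{-\frac12,\frac32\}$ in the rulers for neuron $j$. They do not depend on $\varepsilon$. Their differences span all coordinate directions except $\beta_j$: a single ruler gives $\alpha_j$, the duplicated rulers give the other tag directions, and the choices of $(\alpha_i,\beta_i)$ give the rest.

Hence every sample, with $\beta_j$ ignored, is an affine combination of these samples. The absolute values of the coefficients sum to at most an integer $L\ge1$ that is independent of $j$ and $\varepsilon$. Set $\varepsilon=1/(600L)$.

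*The barrier.* Let $\mathcal C$ be the closed set of first layers such that $|e_j|\le\frac1{50}$ on all samples for all $j$, and $\theta_j\ge-1$ for all $j\le n$. Suppose that $V\in\mathcal C$ and $E(W)\le B$. By (1), a sample labeled $M$ and a sample labeled $0$ have different features.

In a ruler for neuron $j$, each other neuron has all five pre-activations in one flat piece of $\sigma$. So neuron $j$ must separate the two labels. Let $e(s)$ be its error at $\alpha_j=s$ along this ruler. The samples at $-\frac12$ and $\frac32$ have pre-activations in the flat pieces $(-\infty,0]$ and $[1,2]$. The other three must avoid both pieces, which forces

$$e(\varepsilon)>-\varepsilon,\qquad e(1-\varepsilon)<\varepsilon,\qquad e(2+\varepsilon)>-\varepsilon .$$

The slope of $e$ therefore lies between $-2\varepsilon$ and $3\varepsilon$, and $|e|\le6\varepsilon$ on $[-\frac12,\frac32]$. By the choice of $L$,

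$$|e_j|\le6L\varepsilon=\tfrac1{100}\quad\text{on all samples.} \tag{2}$$

Next consider a clause pair. A neuron that carries no literal of the clause has both pre-activations in one flat piece. So the pair is separated by a neuron $j$ that carries a literal $\ell$. Both its pre-activations are within $\frac1{25}$ of $\varphi_\ell(\theta_j)$, and the interval between them meets $\mathcal R$. Lemma 2(a) now gives P2. If $E(W)<2$, the exit pair is separated by (1), and the same argument gives P3.

Solutions are non-negative, so P2 implies $\theta_j>-\frac13$ for all $j$. Together with (2), this gives P1. Since each $\theta_j$ is a weight, Proposition 1 and the growth of $\mu$ yield properties 1, 3 and 4 of Definition 2.

*Heads of loss 2.* Let $\theta$ be as in Lemma 2(b), and use the first layer $V(\theta)$. The larger of the two tag features equals $\sigma(2g+\frac32)$, so it identifies the group. The five samples of a ruler have distinct features, and Lemma 2(b) shows that every clause pair is separated. Only the exit pair can share a feature.

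Suppose that it does, and call that feature $t_0$. Its $(n+1)$-th coordinate is strictly larger than that of every other feature. We can therefore choose $v$ and number the other features so that

$$v^\top t_0<v^\top t_1<\dots<v^\top t_{N-2}.$$

Choose $c_s\in(v^\top t_{s-1},v^\top t_s)$ for $1\le s\le N-2$, and put $\psi_s(t)=\sigma(v^\top t-c_s)-\sigma(0)$. Any linear combination of the $\psi_s$ is a head with $N-1$ neurons, one of which is constant.

All the $\psi_s$ vanish near $t_0$, and the matrix $(\psi_s(t_{s'}))_{s,s'\ge1}$ is triangular with positive diagonal. So one combination outputs $0$ on the exit pair and fits all the other labels. Its loss is $2$. The same $v$ and $c_s$ work for all nearby $\theta$, even if the exit pair separates, and the output weights depend continuously on $\theta$.

At $\theta=a^{(k)}$ the exit pair does share a feature, so this constructs $W^{(k)}$. For $\sigma_0$ the construction uses only rational arithmetic.

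*The escape path.* Let $k\in\mathcal H$, and interpolate the walk of Lemma 1(c) linearly to obtain a path $\theta(\tau)$. The exit pair shares a feature up to the time $\tau^*$ in the last step at which $h_*(x^+)=0$. Immediately afterwards it is separated.

By compactness, we can split $[0,\tau^*]$ into finitely many intervals, each carrying a continuous family of heads of loss $2$ as above. The last family extends slightly beyond $\tau^*$. At time $0$ and at each junction there are $N-1<d_2$ distinct features, and only one admissible output has loss $2$. Lemma 3(b) lets us change heads there at constant loss.

We thus reach a point of loss $2$ with $N$ distinct features. By Lemma 3(a), we can then move the output linearly to $Y$. This proves property 2. It also shows that $\min E=0$, since $\mathcal H$ is non-empty.

*Assumption A1.* The inputs are distinct. Adding a suitable integer combination of the other coordinates to $\alpha_1$ makes its $N$ values distinct. This induces a fixed invertible linear change of the first-layer weights, which preserves Definition 2. The weight of neuron $1$ on $\beta_1$ remains the only entry of $V^{(k)}$ that depends on $k$. □

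### 4.1 Proof of Theorem 2

The rulers use many samples per neuron. We now design the activation so that two samples per neuron suffice.

Add switches that occur only in their unit clauses $[a_j\in P_0]$ until $n=d_1$. Lemma 1 remains valid. Let $m_0$ be the number of clauses other than the $n-2$ unit clauses of the switches. It is an absolute constant. Put $A=10^5n$, $u_1(x)=x-4$ and $u_2(x)=-x-4$, and choose $M$ as before.

*The data.* Choose distinct rational inputs as follows.

- Each neuron has a *pin* $p_j$ with label $M$. We take $p_1=4$, $p_2=-4$, and $p_j\in[0,1]$ for switches.
- Each clause has a *site* $x$ with label $M$. If the clause has no counter literal, then $x\in[2,3]$. If it contains $[a_i\le0]$ for a counter $i$, then $u_i(x)\in[-91/A,-90/A]$. If it contains $[a_i\in P_r]$ for a counter $i$, then $|\log u_i(x)-\frac16+\frac{2r}3|\le\frac1{100}$.
- Two samples $x^+,x^-\in[2,3]$ have labels $1,-1$. We treat $x^+$ as a site for the single literal $[a_*\in P_1]$.

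This uses $2d_1+m_0$ samples, all in $(-7,7)$. For a large enough constant $C$, we reach exactly $N$ samples by repeating a clause.

*The activation.* Fix a rational $\eta>0$ smaller than $\frac1{40}$ of the least distance between samples. To the switch literals $\ell$ of types $\le0$, $P_0$, $P_1$, assign the intervals $I_\ell=(-\frac14,\frac14)$, $(-\frac14,\frac54)$, $(\frac34,\frac54)$, respectively. Let $\Omega$ be the union of the following disjoint intervals:

- $(0,50)$, $(100,101)$, and $(Ae^{2m},Ae^{2m+1})$ for $m\in\mathbb N$;
- $200j+p_j+\eta\,(-\frac1{100},\frac1{100})$, for each switch $j$;
- $200j+x+\eta(x-p_j)I_\ell$, for each site $x$ with a literal $\ell$ on a switch $j$.

On each such interval $(z_0,z_1)$, put $\sigma(z)=\exp\big(-1/((z-z_0)(z_1-z))\big)$. Put $\sigma=0$ elsewhere. This function is computable, $C^\infty$ and non-polynomial. We say that neuron $j$ *covers* $x$ if $h_j(x)\in\Omega$.

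*The barrier.* Let $\mathcal C$ be the closed set of first layers of the form

$$\begin{aligned}
h_i(x)&=c_i+Ae^{2\theta_i/3}u_i(x), && c_i\in[100,101],\quad \theta_i\ge-1 &&(i=1,2),\\
h_j(x)&=200j+x+\eta\big(c_j+\theta_j(x-p_j)\big), && |c_j|\le\tfrac1{100},\quad \theta_j\in[-1,2] &&(j\ge3).
\end{aligned}$$

For each neuron, $(c_j,\theta_j)$ are local coordinates for its weight and bias. We determine which samples each neuron can cover when $V\in\mathcal C$.

For a switch $j$, we have $|h_j(x)-200j-x|\le17\eta$ on every sample. By the choice of $\eta$, it can cover only its pin and the sites that carry one of its literals. It covers its pin exactly when $|c_j|<\frac1{100}$. It covers such a site exactly when

$$\theta_j+\frac{c_j}{x-p_j}\in I_\ell .$$

Since $|x-p_j|\ge1$, this puts $\theta_j$ within $\frac1{100}$ of $I_\ell$. Every integer within $2/3$ of $\theta_j$ then satisfies $\ell$.

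For a counter $i$, all samples other than its pin and the sites carrying its literals have $u_i(x)\le-1$. They have $h_i(x)<0$ and are not covered. The pin is covered exactly when $100<c_i<101$. There are two kinds of site.

- At a site of $[a_i\le0]$, the inequality $\theta_i\ge\frac13$ gives $h_i(x)\le101-90e^{2/9}<0$. On the other hand, $\theta_i=0$ gives $h_i(x)\in[9,11]\subset\Omega$.
- At a site of $\ell=[a_i\in P_r]$, we have $h_i(x)-c_i\ge A/8$. Hence the site is covered exactly when $\log(h_i(x)/A)\in\mathcal R$. Moreover,

$$\big|\log(h_i(x)/A)-\varphi_\ell(\theta_i)\big|\le\tfrac1{100}+\tfrac{808}A\le\tfrac1{50}. \tag{3}$$

In both cases, covering the site implies that every integer within $2/3$ of $\theta_i$ satisfies the literal. The second case uses Lemma 2(a).

The sample $x^-$ is never covered, so its feature is zero. If $E(W)\le B$, then (1) shows that all samples labeled $M$ are covered. The sites give P2, and hence $\theta_j>-\frac13$ for all $j$. The unit clauses give $\theta_j<2$ for the switches, and the pins make the constraints on each $c_j$ strict. This proves P1. If $E(W)<2$, then $x^+$ is covered, which proves P3.

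Let $V(\theta)$ have $c_1=c_2=100.5$ and $c_j=0$ otherwise, and put $V^{(k)}=V(a^{(k)})$. The weight of counter $i$ has magnitude $Ae^{2\theta_i/3}\ge\theta_i$. Proposition 1 therefore gives properties 1, 3 and 4.

*The escape path.* Let $S(x)=\sum_j\sigma(h_j(x))$. By Lemma 2(b) and the covering conditions above, all samples labeled $M$ are covered at $V^{(k)}$. If $k\in\mathcal H$, they remain covered along the interpolated walk of Lemma 1(c). In either case, compactness gives $\gamma>0$ with $S(x)\ge\gamma$ on these samples. The two-neuron head

$$M-M\,\frac{\sigma(1-S(x)/\gamma)}{\sigma(1)} \tag{4}$$

outputs $M$ on them and $0$ on uncovered samples. Taking for $\gamma$ the least of these values $S(x)$ at $V^{(k)}$ gives a computable point $W^{(k)}$ of loss $2$.

For $k\in\mathcal H$, use Lemma 3(b) to move to the head (4) with a value of $\gamma$ valid along the whole walk. Then follow the walk. The loss remains $2$ until $\theta_*$ passes $\frac34$. At that moment $S(x^+)$ and the output on $x^+$ start to increase from $0$, so the loss decreases.

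Stop while this output is below $1$ and $0<S(x^+)<\gamma$. Now $Y$ is admissible, and Lemma 3(a) completes a non-increasing path to zero loss. □

### 4.2 Proof of Theorem 3

The factor $1/2$ arises because a neuron can always single out two samples without losing any distinction it already makes.

**Lemma 4** *Let $\sigma$ be continuous and non-constant, and let $U$ be a finite set of at least two inputs. From any weight and bias, a neuron can be moved along a path so that:*

- *inputs of $U$ with initially different values have different values throughout;*
- *at the end, two inputs each have a value shared by no other input of $U$.*

**Proof of Theorem 3.** Suppose that $d_1\ge\lfloor N/2\rfloor$. Let $\mathcal U$ be a component of $\{E<c\}$, and take $W\in\mathcal U$ with output $\hat Y$.

Apply Lemma 4 to neuron $1$ and the set of all inputs. Freeze that neuron and remove the two inputs it singles out. Repeat with neuron $2$ and the remaining inputs, and so on. A removed input stays separated from all others by frozen neurons, and after $\lfloor N/2\rfloor$ stages at most one input remains. We obtain a path $V(\tau)$ of first layers that never merges initially distinct features and ends with $N$ distinct features.

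The output $\hat Y$ is admissible for every $V(\tau)$. By Lemma 3(a) some head realizes it, and that head has loss below $c$ at all nearby times. So the path splits into finitely many intervals, each with one head of loss below $c$.

Starting from $W$, traverse these intervals in order. Stop at the first endpoint with $N$ distinct features. At each earlier endpoint there are fewer than $d_2$ features, so Lemma 3 and the convexity of $l$ let us change to the next head within $\{E<c\}$.

Thus $\mathcal U$ contains a point with $N$ distinct features. All outputs are admissible there, so Lemma 3(a) and convexity give $\inf_{\mathcal U}E=\inf l(Y,\cdot)=\inf E$.

For the converse, we have $N\ge2d_1+2$. Use the construction of Section 4.1 with all $d_1$ neurons as switches, with only their unit clauses, and with no interval of $\Omega$ attached to $x^+$. This takes $2d_1+2$ samples, and repeating a clause gives $N$.

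As before, $\mathcal C$ supports a point of loss $2$ and P1 holds. The component of that point in $\{E<B\}$ therefore has all its first layers in $\mathcal C$. On this component $x^+$ and $x^-$ are both uncovered, so $E\ge2$. However, a neuron that maps the inputs injectively into $(0,1)$ separates all of them, so $\min E=0$ by Lemma 3(a). □

## 5 Conclusions

A wide last hidden layer removes setwise strict bad local minima for every continuous activation. We have shown that this guarantee extends neither to the existence of an exit from a bad plateau, nor to an algorithm that detects one, nor to a computable bound on its distance. All three fail on a single loss surface with a monotone piecewise linear activation. For two hidden layers and arbitrary continuous non-polynomial activations, bad local valleys are excluded exactly from first-layer width $\lfloor N/2\rfloor$ on. It remains open how close to this width undecidability persists for the fixed activation $\sigma_0$.

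## References

[1] D. Li, T. Ding, and R. Sun. Over-parameterized deep neural networks have no strict local minima for any continuous activations. arXiv:1812.11039v1, 2018.

[2] D. Li, T. Ding, and R. Sun. On the benefit of width for neural networks: Disappearance of basins. *SIAM Journal on Optimization*, 2022.

[3] L. Venturi, A. S. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.

[4] Q. Nguyen, M. C. Mukkamala, and M. Hein. On the loss landscape of a class of deep neural networks with no bad local valleys. *ICLR*, 2019.

[5] Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.

[6] Q. Nguyen. A note on connectivity of sublevel sets in deep learning. arXiv:2101.08576, 2021.

[7] R. Sun, D. Li, S. Liang, T. Ding, and R. Srikant. The global landscape of neural networks: An overview. *IEEE Signal Processing Magazine*, 2020.

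[8] A. Blum and R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 1992.

[9] M. Abrahamsen, L. Kleist, and T. Miltzow. Training neural networks is $\exists\mathbb R$-complete. *NeurIPS*, 2021.

[10] T. Hankala, M. Hannula, J. Kontinen, and J. Virtema. Complexity of neural network training and ETR: Extensions with effectively continuous functions. *AAAI*, 2024.

[11] J. H. Reif. Complexity of the mover's problem and generalizations. *FOCS*, 1979.

[12] P. Gopalan, P. G. Kolaitis, E. Maneva, and C. H. Papadimitriou. The connectivity of Boolean satisfiability: Computational and structural dichotomies. *SIAM Journal on Computing*, 2009.

[13] M. Minsky. *Computation: Finite and Infinite Machines*, Chapter 14. Prentice-Hall, 1967.

[14] E. L. Post. Recursive unsolvability of a problem of Thue. *Journal of Symbolic Logic*, 1947.

[15] M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.

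## A Proof of Lemma 1

We first define a finite graph of *modes*. Each mode $v$ has a set $D_v\subset\mathbb N^2$ of allowed counter values.

A *main mode* is a pair $(q,\rho)$, where $q$ is a state of $\mathcal M$ and $\rho\in\{0,1,2\}^2$. Its allowed set is $(\rho_1+3\mathbb N)\times(\rho_2+3\mathbb N)$.

Suppose that the instruction at $q$ acts on counter $i$. For each $\rho$ and each branch of that instruction, add a *link mode*. It is adjacent to $(q,\rho)$ and to the main mode given by the new state and residues. The other counter keeps its allowed set, and counter $i$ is treated as follows.

| Branch | Allowed values of counter $i$ | New residue |
|---|---|---|
| increment | $P_{\rho_i}$ | $(\rho_i+1)\bmod3$ |
| decrement | $P_r$, where $r=(\rho_i-1)\bmod3$ | $r$ |
| zero (only if $\rho_i=0$) | $\{0\}$ | $0$ |

Since $\rho_i+3\mathbb N=P_{\rho_i-1}\cap P_{\rho_i}$ and $\{0\}=P_0\cap(-\infty,0]$, each $D_v$ is a conjunction of counter literals.

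Let $\Gamma$ be the graph with vertices $(v,c)$ for $c\in D_v$. An edge either keeps $c$ and moves to an adjacent mode, or keeps $v$ and changes one counter by $\pm1$. The vertices in main modes correspond to the configurations of $\mathcal M$, and no counter can move within a main mode.

Within a link mode, the vertices form isolated pairs, or single vertices for a zero branch. Each such piece joins one configuration to its successor and is attached to nothing else. In particular, a zero counter cannot be decremented, because $0\notin P_2$. Thus $\Gamma$ is the undirected configuration graph of $\mathcal M$ with its edges subdivided.

Each configuration has at most one successor, and a halting configuration has none. Consequently, the component of a halting configuration is a tree, and it contains exactly the configurations whose runs end there. Any path from one of them to the halting configuration contains its entire run.

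Now introduce a switch $a_v$ for each mode and one further switch $a_*$. Let $\Phi$ consist of:

1. $[a_j\in P_0]$, for each switch $j$;
2. $\bigvee_v[a_v\in P_1]$, over all modes;
3. $[a_u\le0]\vee[a_v\le0]$, for distinct non-adjacent modes $u,v$;
4. $[a_v\le0]\vee\ell$, for each mode $v$ and each counter literal $\ell$ in the description of $D_v$;
5. $[a_*\le0]\vee\bigvee_v[a_v\in P_1]$, over the main modes with a halting state.

Call $v$ *active* if $a_v\ge1$. In a solution some mode is active, and the counters lie in its allowed set. This gives non-negativity of the counters, and the rest of (a) is immediate.

For (b), take the counters $(3k,0)$, set the switch of the initial main mode to $1$, and set all other switches to $0$.

For (c), follow the run in $\Gamma$. To change modes, raise the new switch and then lower the old one. On reaching a halting mode, raise $a_*$.

For (d), associate with a solution the vertices $(v,(a_1,a_2))$ for which $v$ is active. By clauses 2–4, they form a non-empty clique of $\Gamma$. Consecutive solutions have nested non-empty sets of active modes, so their cliques intersect or are adjacent.

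By clause 5, a walk that reaches $a_*\ge1$ therefore gives a path in $\Gamma$ from the initial configuration to a halting one. This path uses only counter values that occur in the walk. Hence $k\in\mathcal H$, and the walk contains all the counter values of the run. □

## B Proof of Lemma 2

(a) Suppose that an integer $a$ violates $\ell$ and $|a-s|\le\frac23$.

If $\ell$ is $[a_j\le0]$, then $s\ge\frac13$, so $\varphi_\ell(s)\le-\frac1{18}$.

If $\ell$ is $[a_j\in P_r]$, then either $a\le r-1$ or $a=r+2+3m$ with $m\in\mathbb N$. In the first case $\varphi_\ell(s)\le-\frac1{18}$. In the second, $\varphi_\ell(s)\in[\frac{19}{18},\frac{35}{18}]+2m$.

In every case the distance to $\mathcal R$ is at least $\frac1{18}$.

(b) If the clause has a true literal on a variable that does not change, choose that literal. Otherwise its unique literal on the changing variable holds at both ends.

If the chosen literal is $[a_j\le0]$, non-negativity gives $\theta_j=0$, so $\varphi_\ell(\theta_j)=\frac16$. If it is $[a_j\in P_r]$, then $\theta_j\in[r,r+1]+3\mathbb N$, which gives the claim. □

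## C Proof of Proposition 1

By P1, all points near $W^{(k)}$ have their first layer in $\mathcal C$. By continuity, they satisfy $a^{(k)}\in Z(\theta)$. Since $a^{(k)}_*=0$, P3 shows that none of them has loss below $2$. So $W^{(k)}$ is a local minimum.

Consider a path in $\{E\le B\}$ that starts at $W^{(k)}$. The set of times at which its first layer belongs to $\mathcal C$ is non-empty and closed, and it is open by P1. The first layer therefore stays in $\mathcal C$, and we obtain a continuous path $\theta(\tau)$.

Each $Z(\theta(\tau))$ is a non-empty box of integer points, connected by unit steps. By P2 it consists of solutions. If $\|\theta(\tau)-\theta(\tau')\|_\infty\le\frac16$, then an integer point nearest to $\theta(\tau)$ lies in both boxes. By uniform continuity, there is a walk from $a^{(k)}$ to the final box, all of whose points are within $\frac23$ of the path $\theta$.

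If the final loss is below $2$, this walk ends with $a_*\ge1$ by P3. Lemma 1(d) completes the proof. □

## D Proof of Lemma 3

Each neuron of the head gives a vector in $\mathbb R^m$, namely its values on the $m$ features. By [15], for continuous non-polynomial $\sigma$, the span of the functions $t\mapsto\sigma(v^\top t+b)$ is dense in the continuous functions on any compact set. Hence the attainable vectors span $\mathbb R^m$.

Call a neuron *redundant* if its vector lies in the span of the other neurons' vectors. Its outgoing weights can be transferred linearly to the others without changing the output. Its incoming weights and bias can then be moved to any values. We call this *replacing* the neuron.

(a) While the rank is less than $m\le d_2$, some neuron is redundant, and we can replace it so that the rank increases. Once the rank is $m$, a segment in $W_3$ reaches any admissible output.

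(b) By the first part of (a), and after renumbering the neurons of both heads in the same way, we may assume that neurons $1,\dots,m$ of the second head form a basis.

Suppose that the first head already has the same incoming parameters at neurons $1,\dots,i-1$, where $i\le m$. Their vectors are independent and $d_2>m$, so some neuron $j\ge i$ is redundant. If $j\ne i$, replace it by a copy of neuron $i$. In either case neuron $i$ is now redundant, and we replace it by neuron $i$ of the second head.

After $m$ steps all remaining neurons are redundant, and we match them one at a time. Finally, interpolate linearly between the two matrices $W_3$, which give the same output. □

## E Proof of Lemma 4

The parameters of a neuron with pre-activation $h$ partition $U$ according to the values $\sigma(h(x))$. For any partition, the parameters whose partition refines it form an open set. Let $O$ be the component of the initial parameters in the open set defined by the initial partition. It is path-connected.

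Choose $p\in O$ whose partition $\Pi$ has as many classes as possible. It suffices to show that $\Pi$ has two singleton classes.

Let $O'\subset O$ be the component of $p$ in the open set defined by $\Pi$. By maximality, the partition equals $\Pi$ throughout $O'$. Suppose that $x\ne x'$ are in the same class. At any point of $O'$ we can vary $h(x)$ while fixing $h(x')$, so $\sigma$ is locally constant at $h(x)$. Hence $\sigma(h(x))$ is constant on $O'$ for every $x$ in a non-singleton class.

Suppose that $\Pi$ has at most one singleton. Since $|U|\ge2$, some $x$ lies in a non-singleton class. Take a line through $p$ along which $h(x)$ varies and the pre-activation of the singleton, if there is one, stays fixed.

On the maximal open interval of this line that contains $p$ and lies in $O'$, the neuron's values on all of $U$ are constant. A finite endpoint would have the same values by continuity, and so it would also belong to $O'$. The interval is therefore the whole line. But $h(x)$ takes every real value on this line, so $\sigma$ is constant, a contradiction. □
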